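\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\und}{und}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Sharp irreducibility of the dominating set problem\\ on random hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $d\ge3$ and consider the random $d$-uniform hypergraph on $n$ vertices, at the density where the expected number of dominating sets of size $k=\lfloor\ln n\rfloor$ tends to a positive constant. Zhou, Wang, Wang and Xu showed that an induced subgraph of order $n^c$, with $c<1$, does not decide whether such a set exists. We determine how far this irreducibility extends. With high probability, for every induced subgraph of order at most $n-k-1$, the answer can be reversed without changing that subgraph or any vertex degree. For a vertex set fixed in advance the order can be $n-2$, and both bounds are optimal. When $m$ vertices fixed in advance are deleted, we find the limiting error of the best prediction of the answer. It passes from zero to that of a blind guess at the scale $m=n/\ln^3n$. Finally, call a $d$-set live if it is unqueried and contains a pair that lies in no hyperedge found so far. An adaptive query algorithm that leaves a fraction $\varepsilon$ of all $d$-sets live learns asymptotically nothing about the answer if $\varepsilon\ln n\to\infty$, and can have vanishing error if $\varepsilon\ln n\to0$.
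\end{abstract}

\section{Introduction}

A basic way to prove that a problem cannot be solved from partial information is to exhibit two instances that agree on that information and have opposite answers. The method of self-referential instances produces such pairs from a random model. One chooses the density so that solutions exist with probability bounded away from $0$ and $1$, and then applies a small modification, called a symmetry mapping, that creates or destroys a solution.

Xu and Zhou \cite{XZ} introduced this method for constraint satisfaction, and Li, Hu, Li and Yin \cite{Li} applied it to cliques. Zhou \cite{Z} treated dominating sets of size $\ln n$ in random graphs and showed that the problem is \emph{irreducible}: the answer can be reversed while a given induced subgraph of order $n^c$, $c<1$, stays intact. Zhou, Wang, Wang and Xu \cite{ZWWX} extended this to random $d$-uniform hypergraphs with $d\ge3$. They attributed the phenomenon to \emph{solution independence}, the fact that two typical candidates are solutions almost independently. Their theorem is our starting point and the closest earlier result. Fang et al.\ \cite{Fang} have since obtained a Poisson limit and an irreducibility theorem for random SAT of logarithmic width, again for subinstances of size $n^c$.

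These results leave two questions. The first concerns size. A subgraph of order $n^c$ is a vanishing part of the input, whereas the conclusion drawn in \cite{ZWWX} is that almost all of the input is needed. The second concerns the difference between being certain and guessing well.

The coin and box example of \cite{ZWWX} illustrates the second question. Suppose that each of $N$ boxes is positive with probability $1/N$, independently, and that we must say whether some box is positive. An observer who has opened $N-1$ negative boxes cannot be certain. Yet the guess that the last box is negative is almost always right. So the existence of an opposite instance does not by itself prevent accurate prediction.

We answer both questions for the hypergraph model of \cite{ZWWX}. We find the largest order for which induced subgraphs fail to give certainty, and the scale at which they cease to give any information. We then allow an algorithm to choose adaptively what it reads, and find the corresponding scale for such algorithms.

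Several ideas come from earlier work. Our mappings are sequences of degree-preserving switches like those in \cite{Li,Z,ZWWX}. Our moment estimates use a version of Janson's inequality for weakly dependent events. The idea of such a version is due to Bohman, Warnke and Zhu \cite{BWZ}, who used it for domination in random graphs. We use a decision tree form of Harris' inequality, which appears in Gladkov \cite{Gl}. Poisson approximation was linked to the sensitivity of random graph properties by Lubetzky and Steif \cite{LS}, for random noise rather than adaptive queries.

\section{Two kinds of partial information}

Let $G=G_d(n,p)$ be the random hypergraph on a set $V$ of $n$ vertices in which each $d$-set is a hyperedge independently with probability $p$. Two distinct vertices are \emph{adjacent} if some hyperedge contains both. A set $S$ \emph{dominates} its own vertices and all vertices adjacent to one of them. We write $\und_G(S)$, or $\und(S)$, for the set of vertices that $S$ does not dominate. A \emph{solution} is a $k$-set $S$ with $\und(S)=\varnothing$, and $X$ is the number of solutions. The \emph{answer} is whether $X>0$. Throughout,
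\begin{equation}\label{eq:setting}
d\ge3\text{ and }\delta>0\text{ are fixed},\qquad k=\lfloor\ln n\rfloor,\qquad p=p(n)\text{ satisfies }\E X\to\delta .
\end{equation}
This is the setting of \cite{ZWWX}, without the restriction $\delta<1$. We write whp for ``with probability tending to $1$''.

\subsection{Induced subgraphs}

For $U\subseteq V$, the induced subgraph $G[U]$ consists of the hyperedges contained in $U$.

\begin{definition}
A set $U\subseteq V$ \textbf{decides} $G$ if every $d$-uniform hypergraph $G'$ on $V$ with $G'[U]=G[U]$, and with the same degree as $G$ at every vertex, has the same answer as $G$.
\end{definition}

Hypergraphs have no repeated hyperedges. We understand irreducibility in the form that the proof of \cite[Theorem 2.1]{ZWWX} addresses: when $X\le1$, a given set of at most $n^c$ vertices whp does not decide $G$.

\subsection{Adaptive queries}

A \emph{query algorithm} repeatedly chooses a new $d$-set and learns whether it is a hyperedge. Its choices, including when to stop, may depend on earlier answers and on random coins. Its computing power is unlimited. Its \emph{transcript} consists of its coins, queries and answers.

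\begin{definition}
A $d$-set is \textbf{live} if it has not been queried and contains a pair of vertices that lies in none of the hyperedges found so far.
\end{definition}

An unqueried $d$-set that is not live cannot affect adjacency, so there is never a reason to query it. The number of live sets therefore measures how much of the relevant input is unread.

\subsection{Main results}

All results assume \eqref{eq:setting}. The first replaces $n^c$ by the optimal order.

\begin{theorem}\label{th:flip}
\begin{enumerate}
\item[(i)] Whp the following holds for all $U\subseteq V$ with $|U|\le n-3$: the set $U$ decides $G$ if and only if $V\setminus U$ is contained in a solution. In particular, whp no set of at most $n-k-1$ vertices decides $G$, while with probability $1-\ee^{-\delta}+o(1)$ some set of $n-k$ vertices does.
\item[(ii)] A set $U$ fixed in advance decides $G$ with probability $o(1)$ if $|U|\le n-2$, and with probability at least $1-\ee^{-\delta}-o(1)$ if $|U|=n-1$.
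\end{enumerate}
\end{theorem}

The opposite instance is reached by at most $\ln^3n$ switches, where \cite{ZWWX} uses one. We do not require either instance to have at most one solution.

The second result concerns prediction. We write $\cL$ for a law, $\Po$ for the Poisson law and $\dtv$ for total variation distance.

\begin{theorem}\label{th:window}
Fix in advance a set $U$ of $n-m$ vertices, where $m\ln^3n/n\to\lambda\in[0,\infty]$, and put $\rho=\ee^{-(d-2)\lambda}$. If $\lambda<\infty$, then the number $Y$ of solutions of $G[U]$ converges in law to $\Po(\delta\rho)$, and
\[
\E\,\dtv\big(\cL(X-Y\mid G[U]),\ \Po(\delta(1-\rho))\big)\to0 .
\]
If $\lambda=\infty$, then $\E\,\dtv(\cL(X\mid G[U]),\Po(\delta))\to0$. In both cases, the least error probability of a rule that predicts the answer from $G[U]$ tends to
\[
\min\{\ee^{-\delta},\ \ee^{-\delta\rho}-\ee^{-\delta}\}.
\]
\end{theorem}

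For $\lambda=0$ this limit is zero. For $\lambda=\infty$ it is the error of the best guess made without seeing $G$.

\begin{theorem}\label{th:query}
Let $\varepsilon=\varepsilon(n)\in(0,1)$.
\begin{enumerate}
\item[(i)] Suppose that $\varepsilon\ln n\to\infty$ and that a query algorithm whp stops with at least $\varepsilon\binom nd$ live sets. Then its transcript $\cF$ satisfies
\[
\E\,\dtv\big(\cL(X\mid\cF),\Po(\delta)\big)\to0 .
\]
It predicts the answer with error at least $\min\{\ee^{-\delta},1-\ee^{-\delta}\}-o(1)$, and it outputs a solution with probability $o(1)$.
\item[(ii)] If $\varepsilon\ln n\to0$, then some query algorithm whp lists exactly the solutions of $G$ and stops with at least $\varepsilon\binom nd$ live sets.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:budget}
Fix $\gamma>0$. The conclusions of Theorem \ref{th:query}(i) hold for every algorithm that makes at most $\big(1-(1-\ee^{-1})^{\binom d2}-\gamma\big)\binom nd$ queries. They also hold for every algorithm that only reads the complete lists of hyperedges at $(1-\gamma)n$ or fewer adaptively chosen vertices.
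\end{corollary}

For example, when $d=3$ and $\delta=\ln2$, an algorithm that adaptively queries $74\%$ of all triples is correct with probability at most $1/2+o(1)$.

\section{Solution independence}

This section collects the estimates used in all three proofs. We often use Harris' inequality \cite{H}: two increasing functions of independent bits have nonnegative covariance. Put
\[
\theta=-\binom{n-2}{d-2}\ln(1-p),\qquad q=\ee^{-\theta k},\qquad \eta=\frac{\ln^6n}{n}.
\]
For disjoint vertex sets $A,B$, write $A\not\sim B$ if no hyperedge meets both. The number of $d$-sets meeting both lies between $|A||B|\binom{n-|A|-|B|}{d-2}$ and $|A||B|\binom{n-2}{d-2}$. Hence
\begin{equation}\label{eq:nonadj}
\Pr(A\not\sim B)=\exp\Big\{-\theta|A||B|\Big(1-O\Big(\frac{|A|+|B|}{n}\Big)\Big)\Big\}.
\end{equation}

\subsection{One and two candidate solutions}

For $d\ge3$, one hyperedge can dominate several vertices at once. The product formulas for the moments in \cite[Lemma 3.1]{ZWWX} are therefore not exact. We use the following estimate instead. It does not assume \eqref{eq:setting}, and it is proved in the Appendix.

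\begin{lemma}\label{lem:dom}
Let $s=\ln n+O(1)$ be an integer and suppose that $n\ee^{-\theta s}=\Theta(\ln^2n)$. Uniformly over $s$-sets $S,T$ and sets $R\subseteq V$,
\begin{align*}
\Pr(S\text{ dominates }R)&=\exp\{-|R|\ee^{-\theta s}+O(\eta)\},\\
\Pr(S\text{ and }T\text{ each dominate }R)&\le\exp\{-2|R|\ee^{-\theta s}+|R|\ee^{-\theta|S\cup T|}+O(\eta)\}.
\end{align*}
\end{lemma}

If $nq=c\ln^2n$ for a constant $c>0$, the lemma gives $\ln\E X=(1-c+o(1))\ln^2n$. Since $\E X$ is continuous and increasing in $p$, a choice as in \eqref{eq:setting} exists, and every such choice satisfies
\[
nq=(1+o(1))\ln^2n,\qquad \theta\to1,\qquad p=\Theta(n^{2-d}).
\]
The letters $S,T$ now denote $k$-sets unless stated otherwise. Let $I_S$ indicate that $S$ is a solution, and let $\pi=\E I_S$, so that $\binom nk\pi\to\delta$.

\begin{lemma}\label{lem:pairs}
Let $F\subseteq V$ with $|F|\le\ln^2n$, and let $D_S$ be the event that $S$ dominates $V\setminus F$. Then $\Pr(D_S)=(1+O(\eta))\pi$. For large $n$,
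\begin{gather*}
\Pr(D_S\cap D_T)\le(1+n^{-1/3})\pi^2\quad\text{if }|S\cap T|\le k/2,\\
\sum_{S\ne T,\ |S\cap T|>k/2}\Pr(D_S\cap D_T)\le \ee^{-0.1\ln^2n}.
\end{gather*}
In particular, $\sum_{S\ne T}\Cov(I_S,I_T)=o(1)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:dom} gives the first claim and the bound $\Pr(D_S\cap D_T)\le\pi^2\exp\{n\ee^{-\theta|S\cup T|}+O(\eta)\}$. If $|S\cap T|\le k/2$, then $n\ee^{-\theta|S\cup T|}\le nq^{3/2}=n^{-1/2+o(1)}$. For any $S\ne T$ this quantity is at most $nq\ee^{-\theta}=(1/\ee+o(1))\ln^2n$. The fraction of pairs with $|S\cap T|>k/2$ is at most $(k^2/n)^{k/2}=\exp\{-(1/2-o(1))\ln^2n\}$. Finally, $1/2-1/\ee>0.1$.
\end{proof}

Deleting $m=O(n/\ln^2n)$ given vertices leaves a copy of $G_d(n-m,p)$. Denote its parameters by $\theta_m$ and $\pi_m$, keeping the same $k$. Then $\theta_m=\theta(1-(d-2+o(1))m/n)$, and so
\[
(n-m)\ee^{-\theta_mk}=nq\big(1+(d-2+o(1))\,m\ln n/n\big).
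\]
By Lemma \ref{lem:dom},
\begin{equation}\label{eq:delete}
\pi_m=\pi\exp\{-(d-2+o(1))\,m\ln^3n/n+O(\eta)\}.
\end{equation}
In particular $\binom{n-m}k\pi_m=O(1)$. Lemma \ref{lem:pairs} thus holds for the smaller hypergraph, with $\pi_m$ in place of $\pi$ and with the same proof.

\begin{lemma}\label{lem:local}
For a bounded number of distinct pairs of vertices, the joint law of the indicators of non-adjacency is within $O(1/n)$, in total variation, of that of independent bits with mean $\ee^{-\theta}$.
\end{lemma}

\begin{proof}
Only $O(n^{d-3})$ of the $d$-sets contain two of the pairs, and with probability $1-O(1/n)$ none of them is a hyperedge. Ignoring them makes the indicators independent and changes their means by $O(1/n)$.
\end{proof}

\subsection{Conditioning on a transcript}

Let $\cF_t$ be generated by the coins and the first $t$ queries and answers of an algorithm. Given $\cF_t$, the unqueried $d$-sets are still independent hyperedges with probability $p$. The same holds at stopping times. The next lemma is a form of \cite[Theorem 3.2]{Gl}.

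\begin{lemma}\label{lem:tree}
Let $I,J$ be increasing functions of $G$, and let $\sigma,\sigma'$ be stopping times. Then
\[
\E I\,\E J\le\E\big[\E[I\mid\cF_\sigma]\,\E[J\mid\cF_{\sigma'}]\big]\le\E[IJ].
\]
\end{lemma}

\begin{proof}
Continue the algorithm until it has queried everything. At each step, the increments of the martingales $\E[I\mid\cF_t]$ and $\E[J\mid\cF_t]$ are increasing functions of the same bit. Their product is therefore a submartingale, running from $\E I\,\E J$ to $IJ$. By optional stopping, the middle term is its mean at time $\min(\sigma,\sigma')$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $\cF$ be a transcript, let $L_S=\E[I_S\mid\cF]$, and let $\mathcal C$ be a family of $k$-sets determined by $\cF$. Then
\[
\E\,\dtv\Big(\cL\Big(\sum_{S\in\mathcal C}I_S\Bigm|\cF\Big),\ \Po\Big(\sum_{S\in\mathcal C}L_S\Big)\Big)\le\E\sum_{S\in\mathcal C}L_S^2+o(1).
\]
\end{lemma}

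\begin{proof}
We use the Stein--Chen bound for positively related indicators \cite[Chapter 2]{BHJ}. If the indicators $J_\alpha$ are increasing functions of independent bits, then the law of their sum is within $\sum_\alpha(\E J_\alpha)^2+\sum_{\alpha\ne\beta}\Cov(J_\alpha,J_\beta)$ of the Poisson law with the same mean. Apply this given $\cF$. The conditional covariances are nonnegative, and $\E\Cov(I_S,I_T\mid\cF)\le\Cov(I_S,I_T)$ by Lemma \ref{lem:tree}. Now use Lemma \ref{lem:pairs}.
\end{proof}

With an empty transcript, this shows that $X$ converges in law to $\Po(\delta)$. Applied to $G[U]$, with $|U|=n-m$ and $m\ln^3n/n\to\lambda<\infty$, it gives by \eqref{eq:delete}
\begin{equation}\label{eq:Y}
\E Y\to\delta\rho,\qquad Y\to\Po(\delta\rho)\ \text{in law}.
\end{equation}
Here we used $\binom{n-m}k/\binom nk\to1$.

\section{Proof of Theorem \ref{th:flip}}

We first construct a switch that creates at most one new adjacency. We then show that such switches can destroy all solutions without creating another, and that two hidden vertices suffice to create one. None of the properties of $G$ that we use depends on $U$.

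\subsection{A switch that creates one adjacency}

\begin{lemma}\label{lem:ext}
Whp every pair of vertices lies in at most $\ln n$ hyperedges, and the following holds. For every vertex $w$, every $d$-set $e$ and every set $Z$ of at most $\sqrt n$ vertices, there is a hyperedge $f\ni w$ such that each vertex of $f\setminus\{w\}$ lies outside $Z$ and is adjacent to all of $e$.
\end{lemma}

\begin{proof}
The number of hyperedges at a pair is binomial with mean at most $2$. It exceeds $\ln n$ with probability at most $(2\ee/\ln n)^{\ln n}=o(n^{-2})$.

Fix $w$ and $e$, and split the other vertices into almost equal parts $V_1,V_2$. Let $V_0$ be the set of $y\in V_1$ such that, for each $x\in e$, some hyperedge consists of $x$, $y$ and $d-2$ vertices of $V_2$. The events $y\in V_0$ are independent, with probability bounded away from zero. So $|V_0|=\Omega(n)$ with probability $1-\ee^{-\Omega(n)}$.

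The $d$-sets consisting of $w$ and $d-1\ge2$ vertices of $V_0$ have not been examined. With probability $1-\ee^{-\Omega(n)}$, at least $\Omega(n)$ of them are hyperedges. Take a union bound over $w$ and $e$. By the first claim, at most $\sqrt n\ln n$ of these hyperedges meet $Z\setminus\{w\}$.
\end{proof}

Assume the conclusions of Lemma \ref{lem:ext}. A \emph{switch} exchanges two vertices between two hyperedges. Let $H$ be obtained from $G$ by at most $\ln^3n$ switches. Suppose we are given a hyperedge $e$ of $H$, vertices $u\in e$ and $w\ne u$, and a \emph{protected set} $Z_0$ of at most $\ln^4n$ vertices.

Let $Z$ be the union of $Z_0$, of the hyperedges in which $G$ and $H$ differ, and of the hyperedges of $H$ that contain two vertices of $e\cup\{w\}$. Then $e\subseteq Z$ and $|Z|\le\sqrt n$. Take $f$ from Lemma \ref{lem:ext}. It is a hyperedge of $H$, because $f\not\subseteq Z$. Choose $y\in f\setminus\{w\}$, and replace $e,f$ by
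\[
e'=(e\setminus\{u\})\cup\{y\},\qquad f'=(f\setminus\{y\})\cup\{u\}.
\]
We call this \emph{moving $u$ from $e$ to $w$}. It has the following properties.
\begin{itemize}
\item The sets $e',f'$ are distinct. Each contains two vertices of $e\cup\{w\}$ and a vertex outside $Z$, so neither was a hyperedge of $H$. All degrees are preserved.
\item Every pair inside $e'$ or $f'$, except possibly $\{u,w\}$, is adjacent in $G$ or in $H$.
\item If $w\notin U$ and $e\setminus\{u\}\not\subseteq U$, then none of $e,f,e',f'$ lies in $U$. The subgraph induced on $U$ is then unchanged.
\end{itemize}

\subsection{Near-solutions}

Let $K$ be the union of all solutions of $G$, and put $h=\ln\ln n$.

\begin{lemma}\label{lem:isolated}
Whp $X\le h$, the solutions are pairwise disjoint, and the following holds. If $T$ is a $k$-set with $\und(T)\ne\varnothing$ and $|\und(T)\setminus K|\le3$, then $T\cup\und(T)$ is disjoint from $K$.
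\end{lemma}

\begin{proof}
Markov's inequality gives $X\le h$ whp. By Lemma \ref{lem:pairs}, the expected number of pairs of distinct intersecting solutions is $O(k^2/n)$.

Suppose that $X\le h$ and that $T$ violates the last claim. Put $F=\und(T)$ and $j=|F|$. Then $1\le j\le hk+3$, and $T\cup F$ contains at least $\max(1,j-3)\ge j/4$ vertices of $K$. So some solution $S\ne T$ has at least $j/(4h)$ vertices in $T\cup F$. For given $T$ and $F$, the fraction of $k$-sets $S$ with this intersection property is at most
\[
\big((k+j)k/n\big)^{j/(4h)}\le n^{-j/(8h)}.
\]
By Harris' inequality and \eqref{eq:nonadj},
\[
\Pr(I_S=1,\ \und(T)=F)\le2q^j\Pr(S\text{ and }T\text{ each dominate }V\setminus F).
\]
By Lemma \ref{lem:pairs}, the expected number of such triples $(S,T,F)$ is at most
\[
\sum_{1\le j\le hk+3}2(nq)^j\Big(O\big(n^{-j/(8h)}\big)+\ee^{-0.1\ln^2n}\Big).
\]
This is $o(1)$, since $nq\,n^{-1/(8h)}\to0$ and $(nq)^{hk+3}=\ee^{o(\ln^2n)}$.
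\end{proof}

\begin{lemma}\label{lem:create}
Whp any two vertices can be named $a,b$ so that there is a $(k-1)$-set $B\subseteq V\setminus\{a,b\}$ with the following properties: $B$ dominates $b$, $|\und(B)|\le\ln^3n$, and every vertex of $\und(B)\setminus\{a\}$ is adjacent to $a$ or $b$.
\end{lemma}

\begin{proof}
Put $j=\lceil\ln^3n\rceil$. By \eqref{eq:nonadj}, the probability that some $(k-1)$-set leaves $j$ vertices undominated is at most $n^k\binom nj(3q)^j=o(1)$. It suffices to obtain the other properties for a fixed pair with probability $1-o(n^{-2})$.

Let $R$ be the set of vertices outside the pair that are adjacent to neither of its members. Markov's inequality for $\binom{|R|}j$ and \eqref{eq:nonadj} give
\[
\Pr(|R|\ge0.15n)\le(\ee^{-2}/0.15+o(1))^j=o(n^{-2}).
\]
Condition on the hyperedges meeting the pair, and assume $|R|<0.15n$. Name the pair so that $b$ has at least $0.4n$ neighbours. Choose seven disjoint sets $P_1,\dots,P_7$, each consisting of $\lfloor n/\ln^2n\rfloor$ neighbours of $b$ other than $a$.

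Let $G_i$ be obtained from $G$ by deleting $a$, $b$ and the six sets other than $P_i$. Let $Y_i$ count the $(k-1)$-subsets of $P_i$ that dominate $R$ in $G_i$. It depends only on the hyperedges of $G_i$ that meet $P_i$, so $Y_1,\dots,Y_7$ are independent.

Apply Lemma \ref{lem:dom} to $G_i$ with $s=k-1$. Its parameter $\theta'$ satisfies $\ee^{-\theta's}=(\ee+o(1))q$. For two $s$-sets, consider the ratio of the probability that both dominate $R$ to the product of the two probabilities. It is at most $1+n^{-1/2+o(1)}$ if they share at most $s/2$ vertices. It is always at most $\ee^{0.41\ln^2n}$, because $0.15\ee<0.41$. The fraction of pairs in $P_i$ sharing more than $s/2$ vertices, including equal pairs, is at most $(k^2/|P_i|)^{s/2}=\ee^{-(1/2-o(1))\ln^2n}$. Chebyshev's inequality gives $\Pr(Y_i=0)\le n^{-1/3}$.

All seven counts therefore vanish with probability at most $n^{-7/3}$. Any set counted by some $Y_i$ can serve as $B$.
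\end{proof}

\subsection{Proof of Theorem \ref{th:flip}}

Write $W=V\setminus U$. Suppose first that $W$ is contained in a solution $S$, and let $G'$ have the same degrees as $G$ and satisfy $G'[U]=G[U]$. Each vertex of $U$ lies in equally many hyperedges meeting $W$ in $G$ and in $G'$. If this number is positive, then $W$ dominates the vertex in $G'$. If it is zero, then the vertex has the same hyperedges in $G$ and $G'$. So $S$ is a solution of $G'$, and $U$ decides $G$.

For the converse, assume the conclusions of Lemmas \ref{lem:ext}--\ref{lem:create}. Let $|W|\ge3$, and suppose that no solution contains $W$.

\medskip
\noindent\textbf{Case 1: $G$ has a solution.}
We choose a $3$-set $W_0\subseteq W$ and a list of \emph{forbidden pairs}. Each is written as $\{x,u\}$ with $x\in W_0$ and $u\in K$. It has a \emph{target} $w\in W_0\setminus\{x,u\}$ such that $\{u,w\}$ is not forbidden.
\begin{itemize}
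\item If $W\not\subseteq K$, let $W_0$ contain a vertex $a\notin K$. Forbid $\{a,u\}$ for all $u\in K$, with any target in $W_0\setminus\{a,u\}$.
\item If $W\subseteq K$, choose three vertices of $W$ that do not all lie in one solution. As the solutions are disjoint, we can name them $a,b,c$ so that the solution $S_0$ containing $a$ contains neither $b$ nor $c$. Forbid $\{a,u\}$ for $u\in K\setminus S_0$, with target in $\{b,c\}\setminus\{u\}$. Also forbid $\{b,u\}$ for $u\in S_0\setminus\{a\}$, with target $c$. Every forbidden pair meets both $S_0$ and $\{a,b\}$, so the targets are as required.
\end{itemize}
Protect $Z_0=K\cup W_0$. While some hyperedge $e$ contains a forbidden pair $\{x,u\}$, move $u$ from $e$ to the target $w$. We have $e'\cap Z_0=(e\cap Z_0)\setminus\{u\}$ and $f'\cap Z_0=\{u,w\}$. Each move therefore lowers the number of incidences between hyperedges and forbidden pairs. The process ends after at most $|K|\ln n\le\ln^3n$ moves. The resulting hypergraph $G'$ has the degrees of $G$, and $G'[U]=G[U]$.

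No forbidden pair is adjacent in $G'$. So each solution of $G$ now fails to dominate $a$, or, in the case of $S_0$, fails to dominate $b$. Suppose that another $k$-set $T$ is a solution of $G'$. Each vertex of the nonempty set $\und_G(T)$ must be joined to $T$ by a new adjacency, and every new adjacency has one end in $K$ and the other in $W_0$. Hence $\und_G(T)\subseteq K\cup W_0$, and $T\cup\und_G(T)$ meets $K$. This contradicts Lemma \ref{lem:isolated}. Thus $G'$ has no solution.

\medskip
\noindent\textbf{Case 2: $G$ has no solution.}
Take two vertices of $W$, and let $a,b,B$ be as in Lemma \ref{lem:create}. Put $S=B\cup\{a\}$ and protect $Z_0=B\cup\und_G(B)\cup\{a,b\}$. We maintain two properties: no hyperedge meeting $B$ has been removed, and every vertex not dominated by $S$ is adjacent to $b$.

If $S$ does not dominate $v$, take a hyperedge $e\supseteq\{v,b\}$ and move $v$ from $e$ to $a$. Then $v$ becomes dominated. We have $e\cap S=\varnothing$ and $f\cap Z_0=\{a\}$. The only vertex outside $S$ that can lose a neighbour in $S$ is thus $y$, and $B$ dominates $y$ because $y\notin Z_0$. Any other undominated vertex of $e$ stays with $b$ in $e'$. So both properties persist, and the number of undominated vertices falls. After at most $\ln^3n$ moves, $S$ is a solution. The degrees and the subgraph induced on $U$ are unchanged.

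\medskip
Together with $\Pr(X>0)\to1-\ee^{-\delta}$, this proves (i).

For the first claim of (ii), enlarge $U$ so that $|W|=2$. Since $W$ is fixed, it meets $K$ with probability $O(k/n)$. If $W=\{a,b\}$ misses $K$, Case 1 works with $W_0=W$, the forbidden pairs $\{a,u\}$ for $u\in K$, and the target $b$. Case 2 uses only two vertices of $W$.

Finally, let $W=\{w\}$. By \eqref{eq:Y}, $G[U]$ has a solution with probability $1-\ee^{-\delta}+o(1)$. Given $G[U]$, a chosen solution $S$ has a vertex $u$ adjacent to $w$ with probability $1-O(q)$. The degree of $u$ then forces $u$ to be adjacent to $w$ in every admissible $G'$. So $U$ decides $G$. \qed

\section{Proof of Theorem \ref{th:window}}

We show that the solutions of $G[U]$ remain solutions of $G$, and that every other candidate has small conditional probability.

Suppose $\lambda<\infty$. Let $I_S'$ indicate that $S\subseteq U$ and $S$ is a solution of $G[U]$, so that $Y=\sum_SI_S'$. Put $L_S=\E[I_S\mid G[U]]$ and $\Lambda=\sum_SL_S$.

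Let $S\subseteq U$. If $I_S'=1$, then $S$ can fail only at a deleted vertex, so $1-L_S=O(mq)$. If $I_S'=0$, fix a vertex $v\in U$ that $S$ does not dominate in $G[U]$. For $S$ to be a solution, some hyperedge must contain $v$, a vertex of $S$ and a deleted vertex. So $L_S\le pkmn^{d-3}=O(km/n)$. In both cases $|L_S-I_S'|\le\beta$ for a deterministic $\beta=o(1)$. At most a fraction $km/n$ of the $k$-sets are not contained in $U$. Therefore
\begin{equation}\label{eq:close}
\sum_S\E(L_S-I_S')^2\le\beta(\E X+\E Y)+\frac{km}n\E X=o(1).
\end{equation}

Harris' inequality gives $\Cov(L_S,I_T')\ge0$, and Lemma \ref{lem:tree} gives $\Cov(L_S,L_T)\le\Cov(I_S,I_T)$. By \eqref{eq:close} and Lemma \ref{lem:pairs},
\[
\Var(\Lambda-Y)\le o(1)+\sum_{S\ne T}\big(\Cov(I_S,I_T)+\Cov(I_S',I_T')\big)=o(1).
\]
By \eqref{eq:Y}, $\Lambda-Y\to\delta(1-\rho)$ in probability.

Let $\mathcal C=\{S:I_S'=0\}$. The differences $\sum_{\mathcal C}I_S-(X-Y)$ and $\sum_{\mathcal C}L_S-(\Lambda-Y)$ are nonnegative, and both have mean at most $\beta\E Y=o(1)$. Also $\E\sum_{\mathcal C}L_S^2=o(1)$ by \eqref{eq:close}. Lemma \ref{lem:poisson} now gives the stated conditional law of $X-Y$.

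Consequently, up to an error tending to zero in mean, $\Pr(X=0\mid G[U])$ is $0$ when $Y>0$ and is $\ee^{-\delta(1-\rho)}$ when $Y=0$. The least prediction error tends to
\[
\ee^{-\delta\rho}\min\{\ee^{-\delta(1-\rho)},1-\ee^{-\delta(1-\rho)}\}=\min\{\ee^{-\delta},\ee^{-\delta\rho}-\ee^{-\delta}\}.
\]

If $\lambda=\infty$, enlarge $U$ to a fixed set $U'$ with a finite parameter $\lambda'$. By convexity of $\dtv$ and the finite case,
\[
\E\,\dtv(\cL(X\mid G[U]),\Po(\delta))\le\E\,\dtv(\cL(X\mid G[U']),\Po(\delta))\le2\delta\ee^{-(d-2)\lambda'}+o(1).
\]
Letting $\lambda'\to\infty$ gives the conditional law, and with it the limiting error. \qed

\section{Proof of Theorem \ref{th:query}}

For part (i), let $\tau$ be the time at which the algorithm stops, and put $L_S(t)=\E[I_S\mid\cF_t]$. The main task is to prove
\begin{equation}\label{eq:goal}
\sum_S\E\,L_S(\tau)^2=o(1).
\end{equation}
We stop following a candidate once its conditional probability is polynomially large. The stopped probabilities turn out to be evenly spread over the vertices, so the algorithm cannot direct its queries at a solution. A typical solution then relies on about $\varepsilon\ln^3n$ unqueried hyperedges, whereas the candidates that were stopped early account for only $O(\ln^2n)$ of them.

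\subsection{Stopped conditional probabilities}

Put $C=3d+4$. Let $\sigma_S$ be the first $t\le\tau$ with $L_S(t)\notin(0,n^{-C}]$, or $\tau$ if there is none. Put $\ell_S=L_S(\sigma_S)$, and let $\chi_S$ indicate that $\ell_S\in(0,n^{-C}]$. If $\chi_S=1$, then $\sigma_S=\tau$.

For $F\subseteq V\setminus S$ with $|F|\in\{1,2\}$, let $I_S^F$ indicate that $S$ is a solution of $G[V\setminus F]$, and put $\ell_S^F=\E[I_S^F\mid\cF_{\sigma_S}]$. For any $A$ disjoint from $F$, let $N_A^F$ indicate that $A\not\sim F$. The variables $I_S^F$ and $N_S^F$ depend on disjoint families of $d$-sets, so they are independent given any transcript. Moreover,
\begin{equation}\label{eq:replace}
I_S^FN_S^F\le\one\{\und(S)=F\},\qquad
\E\big[\one\{\und(S)=F\}-I_S^FN_S^F\big]=O(\eta\, q^{|F|}\pi).
\end{equation}
Indeed, $\Pr(\und(S)=F)\le(1+O(\eta))q^{|F|}\pi$ by Harris' inequality, \eqref{eq:nonadj} and Lemma \ref{lem:pairs}, while $\E[I_S^FN_S^F]=(1+O(\eta))q^{|F|}\pi$ by \eqref{eq:delete}.

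\begin{lemma}\label{lem:spread}
Let $A,F$ be disjoint sets of sizes $i,j\in\{1,2\}$, and put
\[
\Sigma_{A,F}=\sum_{S:\,A\subseteq S\subseteq V\setminus F}\ell_S^FN_S^F .
\]
There is a number $c_{ij}=(1+o(1))\delta(k/n)^iq^j\ee^{\theta ij}$ such that, uniformly in $A$ and $F$,
\[
\E\big|\Sigma_{A,F}-c_{ij}N_A^F\big|=O(n^{-1/6}c_{ij}).
\]
\end{lemma}

\begin{proof}
We first bound $\ell_S^F$. At time $0$ and at all times $t<\sigma_S$ we have $0<L_S(t)\le n^{-C}$. Positivity means that each vertex of $F$ is adjacent to $S$ with conditional probability at least $p$. By Harris' inequality, $L_S(t)\ge p^2\,\E[I_S^F\mid\cF_t]$. One query multiplies a conditional probability by at most $1/p$. Hence
\begin{equation}\label{eq:small}
\ell_S^F\le n^{-C}p^{-3}=O(n^{-10}).
\end{equation}

Write $\Sigma=\Sigma_{A,F}$, and let $\mathcal S$ be its range of summation. Then $|\mathcal S|=(1+o(1))\binom nk(k/n)^i$. Given the hyperedges meeting $F$, the variables $N_S^F$ are fixed and the algorithm is a query algorithm on $G[V\setminus F]$. Optional stopping and Lemma \ref{lem:tree} give
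\[
\E[\ell_S^FN_S^F]=\pi_j\,\E N_S^F,\qquad
\E[\ell_S^F\ell_T^FN_S^FN_T^F]\le\E[I_S^FI_T^F]\,\E[N_S^FN_T^F].
\]
Define $c_{ij}=\E\Sigma/\E N_A^F$. By \eqref{eq:nonadj} and \eqref{eq:delete}, it equals $(1+O(\eta))|\mathcal S|\pi q^j\ee^{\theta ij}$. So it has the stated form, and $c_{ij}\ge n^{-4}$.

By \eqref{eq:nonadj}, $\E[N_S^FN_T^F]=(1+O(\eta))q^{2j}\ee^{\theta j|S\cap T|}$. The average of $\ee^{\theta j(|S\cap T|-i)}$ over $S,T\in\mathcal S$ is at most $\sum_{r\ge0}(2k^2/n)^r\ee^{2\theta r}=1+O(\eta)$. Use Lemma \ref{lem:pairs} for $S\ne T$ and \eqref{eq:small} for $S=T$. This gives
\[
\E\Sigma^2\le(1+O(n^{-1/3}))|\mathcal S|^2\pi^2q^{2j}\ee^{\theta ij}+O(n^{-10})=(1+O(n^{-1/3}))\,c_{ij}^2\,\E N_A^F .
\]
Since $\Sigma=\Sigma N_A^F$, we obtain $\E(\Sigma-c_{ij}N_A^F)^2=\E\Sigma^2-c_{ij}^2\E N_A^F=O(n^{-1/3}c_{ij}^2)$.
\end{proof}

\subsection{The unread part of the input}

For $u\ne v$, let $a_{uv}$ indicate that $u,v$ are not adjacent in $G$. Let $r_{uv}$ be $p$ times the number of $d$-sets that contain $u,v$ and are unqueried at time $\tau$. Then $r_{uv}\le\theta\le2$. Set $a_{uu}=r_{uu}=0$ and
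\[
\mu=\tfrac12\,p\,\varepsilon\binom nd=\Theta(\varepsilon n^2).
\]
A pair in no discovered hyperedge is non-adjacent with conditional probability at least $\ee^{-\theta}\ge1/3$. By the assumption on live sets, whp $\sum_{u,v}r_{uv}\E[a_{uv}\mid\cF_\tau]\ge\mu$, the sum being over ordered pairs. When this holds, let $\omega\in(0,1]$ be $\mu$ divided by the sum. Otherwise let $\omega=0$. Put
\[
x_{uv}=\omega r_{uv}a_{uv}\in[0,2],\qquad Q=\sum_{u,v}x_{uv}.
\]
Given $\cF_\tau$, one $d$-set changes $Q$ by at most $2d^2$. The Efron--Stein inequality gives $\Var(Q\mid\cF_\tau)\le4d^4p\binom nd=O(n^2)$. Thus
\begin{equation}\label{eq:Q}
\E Q=(1-o(1))\mu,\qquad \E Q^2\le(1+o(1))\mu^2 .
\end{equation}

Let $\mathsf A=(a_{uv})$ and $\mathsf X=(x_{uv})$, let $\mathsf J$ be the matrix with all entries $\ee^{-\theta}$, and put $\Delta=\mathsf A-\mathsf J$. By Lemma \ref{lem:local}, a closed walk on four distinct vertices contributes $O(1/n)$ to $\E\tr\Delta^4$. There are $O(n^3)$ other closed walks of length four. So $\E\tr\Delta^4=O(n^3)$, and the operator norm satisfies
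\begin{equation}\label{eq:norm}
\E\|\Delta\|=O(n^{3/4}).
\end{equation}
The squared Frobenius norm of $\mathsf X$ is at most $4n^2$, and $\|\mathsf A\|,\|\mathsf J\|\le n$. Hence
\[
|\tr(\mathsf{XAXA})-\tr(\mathsf{XJXJ})|=|\tr(\mathsf X\Delta\mathsf{XA})+\tr(\mathsf{XJX}\Delta)|\le8n^3\|\Delta\| .
\]
As $\tr(\mathsf{XJXJ})=\ee^{-2\theta}Q^2$, it follows from \eqref{eq:Q} and \eqref{eq:norm} that
\begin{equation}\label{eq:cycle}
\E\sum_{u,v,u',v'}x_{uv}a_{vu'}x_{u'v'}a_{v'u}\le(1+o(1))\ee^{-2\theta}\mu^2 .
\end{equation}

\subsection{Unqueried hyperedges on which a solution relies}

Call $(e,u,v)$ \emph{critical} for $S$ if $e$ is a hyperedge that is unqueried at time $\tau$, $u\in e\cap S$, $v\in e$, and $\und_{G-e}(S)=\{v\}$. Only a solution can have a critical triple. Let $\Psi_S$ be $\omega$ times the number of critical triples for $S$. Define
\[
M_0=\sum_S\E[\chi_SI_S],\qquad M_1=\sum_S\E[\chi_S\Psi_S],\qquad M_2=\sum_S\E[\chi_S\Psi_S^2].
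\]
Put $\kappa=kq\ee^\theta\mu/n=\Theta(\varepsilon\ln^3n)$. Our hypothesis on $\varepsilon$ says that $\ln^2n=o(\kappa)$.

\begin{lemma}\label{lem:first}
$M_1\ge(1-o(1))\delta\kappa$.
\end{lemma}

\begin{proof}
Let $e$ be unqueried, with $u\in e\cap S$ and $v\in e\setminus S$. Deleting $e$ shows that, given $\cF_\tau$, the triple $(e,u,v)$ is critical with probability $\frac p{1-p}\Pr(\und(S)=\{v\}\mid\cF_\tau)$. Use \eqref{eq:replace}, conditional independence, and the fact that $\sigma_S=\tau$ when $\chi_S=1$. We get
\[
M_1\ge\sum_S\sum_{u\in S,\,v\notin S}\E\big[\chi_S\,\omega r_{uv}\,\ell_S^{\{v\}}N_S^{\{v\}}\big]
=\sum_{u\ne v}\E\big[\omega r_{uv}\Sigma_{\{u\},\{v\}}\big]-D,
\]
where $D$ is the middle expression with $1-\chi_S$ in place of $\chi_S$. By Lemma \ref{lem:spread} and \eqref{eq:Q}, the last sum is $c_{11}(\E Q+O(n^{11/6}))=(1+o(1))\delta\kappa$. It remains to show that $D=O(\ln^2n)$.

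Fix $S$. For $v\notin S$, let $m_v$ count the $d$-sets that contain $v$, meet $S$ and are unqueried at time $\sigma_S$. Then $\sum_{u\in S}r_{uv}\le dpm_v$ and $pm_v\le2k$. Put $b_v=\E[N_S^{\{v\}}\mid\cF_{\sigma_S}]$. If $b_v>0$, then $b_v=(1-p)^{m_v}\le1/(1+pm_v)$, and so $pm_v\le3k(1-b_v)$. By conditional independence, $\ell_S^{\{v\}}(1-b_v)\le\ell_S$. Conditioning each term on $\cF_{\sigma_S}$ now gives
\[
D\le3dk\sum_S\E\Big[(1-\chi_S)\,\ell_S\sum_{v\notin S}b_v\Big].
\]

Finner's inequality \cite{Fi} states that if each of a family of independent variables affects at most $d$ of the events $\mathcal E_v$, then $\Pr(\bigcap_v\mathcal E_v)\le\prod_v\Pr(\mathcal E_v)^{1/d}$. Apply it, given $\cF_{\sigma_S}$, to the events that $S$ dominates $v$. It yields $\ell_S\le\exp(-\sum_vb_v/d)$. If $\chi_S=0$, then either $\ell_S=0$ or $\ell_S>n^{-C}$, and in the latter case $\sum_vb_v\le dC\ln n$. Since $\sum_S\E\ell_S=\E X$, we conclude that $D\le3d^2Ck\ln n\cdot\E X=O(\ln^2n)$.
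\end{proof}

\begin{lemma}\label{lem:second}
$M_2\le dM_1+(1+o(1))\delta\kappa^2$.
\end{lemma}

\begin{proof}
Consider ordered pairs of triples $(e,u,v)$ and $(e',u',v')$ that are critical for $S$. If $e=e'$, then $v=v'$, and these pairs contribute at most $dM_1$.

Let $e\ne e'$. Then $v\ne v'$, since $e$ is the only hyperedge joining $v$ to $S$. Put $A=\{u,u'\}$ and $F=\{v,v'\}$. We have
\[
F\subseteq\und_{G-e-e'}(S)\subseteq F\cup\big((e\cap e')\setminus S\big).
\]
For each $S$, there are $O(k^2n^{2d-3})$ possible pairs of triples with $e\cap e'\not\subseteq S$. Deleting $e,e'$ and using Harris' inequality and Lemma \ref{lem:pairs}, we see that each such pair is critical with probability at most
\[
\Big(\frac p{1-p}\Big)^2\Pr\big(F\subseteq\und(S)\subseteq e\cup e'\big)=O(p^2q^2\pi).
\]
Their total contribution is $O(k^2nq^2)=o(1)$.

For the remaining pairs, $\und_{G-e-e'}(S)=F$. Deleting $e,e'$, now given $\cF_\tau$, bounds their contribution by
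\[
(1-p)^{-2}\sum_{u,v,u',v'}\E\Big[\omega^2r_{uv}r_{u'v'}\sum_{A\subseteq S\subseteq V\setminus F}\chi_S\one\{\und(S)=F\}\Big],
\]
where $v\ne v'$ and $A\cap F=\varnothing$. Replace the indicator by $I_S^FN_S^F$ using \eqref{eq:replace}. As in the previous proof, $I_S^F$ may then be replaced by $\ell_S^F$. After dropping $\chi_S$, the inner sum is $\Sigma_{A,F}$, which we replace by $c_{|A|,2}N_A^F$ using Lemma \ref{lem:spread}. The total error is $O(n^{-1/6})(n^4c_{22}+n^3c_{12})=o(1)$.

If $u\ne u'$, then $N_A^F=a_{uv}a_{vu'}a_{u'v'}a_{v'u}$. By \eqref{eq:cycle}, these terms sum to at most $(1+o(1))c_{22}\ee^{-2\theta}\mu^2=(1+o(1))\delta\kappa^2$. The terms with $u=u'$ sum to at most
\[
(1+o(1))c_{12}\,\E\sum_{u,v,v'}x_{uv}x_{uv'}=O(c_{12}n\mu)=O(\kappa\ln^2n)=o(\kappa^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:query} and Corollary \ref{cor:budget}}

\noindent\textbf{Part (i).}
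The Cauchy--Schwarz inequality gives $M_1^2\le M_0M_2$. Since $\kappa\to\infty$, Lemmas \ref{lem:first} and \ref{lem:second} yield
\[
M_0\ge\frac{M_1^2}{dM_1+(1+o(1))\delta\kappa^2}\ge\delta-o(1).
\]
When $\chi_S=1$ we have $L_S(\tau)\le n^{-C}$. Therefore
\[
\sum_S\E L_S(\tau)^2=\sum_S\E[I_SL_S(\tau)]\le n^{-C}\E X+(\E X-M_0)=o(1),
\]
which is \eqref{eq:goal}. By Lemmas \ref{lem:pairs} and \ref{lem:tree}, the sum $\sum_SL_S(\tau)$ now has variance $o(1)$, so it tends to $\delta$ in probability. Lemma \ref{lem:poisson} gives the conditional law of $X$, and hence the bound on the error. An output set is a solution with probability at most $\E\max_SL_S(\tau)$, which is $o(1)$ by \eqref{eq:goal}.

\medskip
\noindent\textbf{Part (ii).}
We may assume $\varepsilon\ge\ln^{-2}n$. Put $c=(1-\ee^{-1})^{\binom{d-1}2}\ee^{-(d-1)}$. Fix a set $W$ of $\lceil\varepsilon n/c\rceil$ vertices, and let $U=V\setminus W$. The algorithm has three steps.
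\begin{enumerate}
\item Query all $d$-sets inside $U$.
\item Query all remaining $d$-sets that contain a pair of vertices of $U$ not adjacent in $G[U]$. Adjacency in $G$ is now known for all pairs in $U$. Call a $k$-subset of $U$ \emph{promising} if it dominates $U$ in $G$.
\item Query all remaining $d$-sets that meet a promising set. List the promising sets that are solutions.
\end{enumerate}
The list is complete unless a solution meets $W$, which has probability $O(k|W|/n)=o(1)$. By Lemma \ref{lem:dom}, the expected number of promising sets is $O(\ee^{|W|q})=n^{o(1)}$. Whp they cover at most $\sqrt n$ vertices.

Consider the $d$-sets $\{w\}\cup A$ with $w\in W$ and $A\subseteq U$, where all pairs in $A$ are adjacent in $G[U]$ and $\{w\}\not\sim A$. A given pair in $U$ is adjacent in $G$ but not in $G[U]$ with probability $O(|W|/n)=o(1)$. By Lemma \ref{lem:local}, a given choice of $(w,A)$ therefore qualifies with probability $c+o(1)$, and two disjoint choices both qualify with probability $c^2+o(1)$. By Chebyshev's inequality, whp there are $(c+o(1))|W|\binom n{d-1}\ge2\varepsilon\binom nd$ such sets. Only $O(|W|n^{d-3/2})=o(\varepsilon n^d)$ of them meet a promising set. The others are never queried, and they are live. \qed

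\medskip
\noindent\textbf{Proof of Corollary \ref{cor:budget}.}
By Lemma \ref{lem:local} and Chebyshev's inequality, whp a fraction $1-(1-\ee^{-1})^{\binom d2}+o(1)$ of all $d$-sets contain a non-adjacent pair. Each of them is live until it is queried. So Theorem \ref{th:query}(i) applies with $\varepsilon=\gamma/2$.

For the second claim, \eqref{eq:norm} shows that whp every set of at least $\gamma n$ vertices contains $\Omega(n^2)$ non-adjacent pairs. Reading the list at a vertex amounts to querying all $d$-sets through it. The unchosen vertices therefore whp span $\Omega(n^d)$ live sets, and Theorem \ref{th:query}(i) applies again. \qed

\section{Conclusions}

In the setting \eqref{eq:setting}, the extent of irreducibility depends on what is asked of the observer. Hiding two vertices fixed in advance, or any $k+1$ vertices, whp removes certainty even when all degrees are known. Accurate prediction from a fixed induced subgraph survives until about $n/\ln^3n$ vertices are hidden. An adaptive algorithm with vanishing error can leave any fraction $o(1/\ln n)$ of the $d$-sets live, while leaving a fraction of larger order than $1/\ln n$ gives no advantage over guessing. Solution independence enters all three proofs through Lemma \ref{lem:pairs}.

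These results bound the amount of input that must be read. They do not give superpolynomial lower bounds on running time. We have not determined the optimal adaptive error when $\varepsilon\ln n$ tends to a positive constant, or the best constant in the query bound of Corollary \ref{cor:budget}.

\appendix
\section{The probability of domination}

The next inequality follows the idea of \cite{BWZ} that weakly dependent events should contribute little to the correction term in Janson's inequality. Its proof adapts the argument of Boppana and Spencer \cite{BS}.

\begin{lemma}\label{lem:janson}
Let $\Gamma$ contain each element of a finite set independently with probability $p$. Let $E_1,\dots,E_N$ be subsets such that each element lies in at most $r$ of them. Suppose that the events $B_i=\{\Gamma\cap E_i=\varnothing\}$ have probability at most $1/2$. Then
\[
\Pr\Big(\bigcap_i\overline{B_i}\Big)\le\exp\Big\{-\sum_i\Pr(B_i)+\sum_{j<i}\min\{1,2^rp|E_i\cap E_j|\}\Pr(B_i\cap B_j)\Big\}.
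\]
\end{lemma}

\begin{proof}
Fix $i$. Let $\mathcal D=\bigcap_{j<i}\overline{B_j}$, and let $B_j'$ be the event that $\Gamma$ misses $E_j\setminus E_i$. We have $\Pr(B_i\cap\mathcal D)=\Pr(B_i)\Pr(\Gamma\setminus E_i\in\mathcal D)$. If $\Gamma\in\mathcal D$ but $\Gamma\setminus E_i\notin\mathcal D$, then some $B_j'$ with $j<i$ occurs. Hence
\[
\Pr(B_i\mid\mathcal D)\ge\Pr(B_i)\Big(1-\sum_{j<i}\Pr(B_j'\mid\mathcal D)\Big).
\]
Harris' inequality gives $\Pr(B_j'\mid\mathcal D)\le\Pr(B_j')$.

For a second bound, note that $B_j'\cap\mathcal D$ forces some $x\in E_i\cap E_j$ to lie in $\Gamma$. Let $\mathcal D_x$ be the intersection of the events $\overline{B_l}$ with $l<i$ and $x\notin E_l$. Neither $B_j'$ nor $\mathcal D_x$ depends on $x$. Two applications of Harris' inequality give
\[
\Pr(\{x\in\Gamma\}\cap B_j'\cap\mathcal D)\le p\Pr(B_j')\Pr(\mathcal D_x)\le2^rp\Pr(B_j')\Pr(\mathcal D).
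\]
Thus $\Pr(B_j'\mid\mathcal D)\le\min\{1,2^rp|E_i\cap E_j|\}\Pr(B_j')$. Also $\Pr(B_i)\Pr(B_j')=\Pr(B_i\cap B_j)$. Multiplying the bounds $\Pr(\overline{B_i}\mid\mathcal D)\le\exp\{-\Pr(B_i\mid\mathcal D)\}$ over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dom}]
The hypotheses imply $\theta\to1$ and $p=\Theta(n^{2-d})$. Put $z=\ee^{-\theta s}=\Theta(\ln^2n/n)$. For $v\notin S$, let $E(S,v)$ be the family of $d$-sets that contain $v$ and meet $S$. By \eqref{eq:nonadj}, it contains no hyperedge with probability $z(1+O(s^2/n))$. Harris' inequality gives
\[
\Pr(S\text{ dominates }R)\ge\big(1-z(1+O(s^2/n))\big)^{|R\setminus S|}=\exp\{-|R|z+O(\eta)\}.
\]

For the bound on two sets, apply Lemma \ref{lem:janson} with $r=2d$ to the families $E(S,v)$ and $E(T,v)$ for $v\in R\setminus(S\cup T)$. The first sum in the exponent is $2|R|z+O(\eta)$. By \eqref{eq:nonadj}, the pairs of families with the same $v$ contribute at most $|R|\ee^{-\theta|S\cup T|}+O(\eta)$ to the second sum.

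Two families with different vertices $v$ share at most $sn^{d-3}$ members, and $psn^{d-3}=O(s/n)$. The probability that neither contains a hyperedge is therefore $O(z^2)$. All such pairs together contribute $O(n^2\cdot(s/n)\cdot z^2)=O(\eta)$. This proves the second estimate. Using only the families $E(S,v)$ for $v\in R\setminus S$ gives the upper bound in the first.
\end{proof}

\end{document}
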